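# What Manipulating Your Own Agent Is Worth: A Characterization for All Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who plays a repeated game through a regret-minimizing agent may profit from giving that agent a false utility function. Kolumbus and Nisan proved this for two-player games in which a player with a dominant strategy would gain from a pure commitment. We settle the question for all finite games with any number of players. The utility that a user can guarantee by misreporting equals the utility that he could guarantee by committing to a *mixed* action. He obtains it by adding a weighted sum of the other players' regrets to his own utility. This yields exact conditions for truthful reporting to be an equilibrium under some, or under all, regret-minimizing agents. In a random $m\times m$ game, agents that support truthful reporting exist with probability only $\Theta(\log m/m)$. With two players, manipulability can be decided in polynomial time. With three, it is $\exists\mathbb R$-complete, and a misreport that guarantees a gain may require exponentially many bits.

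## 1 Introduction

Consider several advertisers or traders, each of whom hands a repeated interaction over to a piece of software. Each user describes his objective to his agent, and the agents then play against one another, each keeping its regret small for the objective it was given. The users are left with a single decision: what objective to describe.

Kolumbus and Nisan [14] modeled this decision as a "meta-game" between the users, and called it *manipulation-free* if truthful descriptions form an equilibrium. Their Theorem 1 concerns two-player games in which one player has a dominant strategy. If that player would do better by committing to another pure action, then the meta-game is not manipulation-free, because he can tell his agent that this other action is dominant.

This condition is sufficient but not necessary, and it covers a small class of games. Its proof also has no direct analogue for mixed commitments. No utility function makes a nontrivial mixture strictly dominant, and an agent that is indifferent between several actions may play them in any proportions. We are thus led to ask: **In an arbitrary game, how much can a user secure by misreporting to his agent, and exactly when can truthful reporting be an equilibrium?**

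We answer both questions for unrestricted reports. Misreporting is worth exactly as much as mixed commitment, with any number of players and without any assumption of dominance, genericity, or convergence (Theorem 1). Consequently, truthful reporting is an equilibrium for some regret-minimizing agents if and only if a single coarse correlated equilibrium gives every player at least his commitment value (Theorem 2).

We then apply this characterization. With two players it can be checked efficiently, and in nondegenerate games a one-parameter family of reports is optimal (Theorem 3). It shows that almost all large two-player games are manipulable whatever agents are used, a conclusion that pure commitments cannot give (Theorem 4). With three players, manipulation is computationally hard even in dominance-solvable games (Theorem 5).

## 2 The Meta-Game Model

We use the model of [14] with unrestricted parameter spaces. There are $n\ge2$ users. User $i$ has a finite action set $A_i$ with $|A_i|\ge 2$ and a true utility $u_i:A\to\mathbb R$, where $A=\prod_iA_i$. Functions on $A$ are extended to distributions by taking expectations.

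- **Declarations.** User $i$ gives his agent a function $p_i:A\to\mathbb R$.
- **Agents.** The agents play for $T$ rounds. Each chooses its action, possibly at random, from $T$, its own declaration, and the past action profiles.
- **Regret.** The regret of agent $i$ is $R_i^T=\max_b\sum_{t\le T}\big(p_i(b,a^t_{-i})-p_i(a^t)\big)$. The agent is *regret-minimizing* if $\mathbb E[\max(R_i^T,0)]=o(T)$ for every declaration and every behavior of the others. Requiring almost-sure convergence, as in [14], changes none of our results.
- **User utilities.** Let $\mu^T(p)$ be the expected empirical distribution of play under the declarations $p=(p_1,\dots,p_n)$. User $i$ receives $U_i^T(p)=u_i(\mu^T(p))$.

**Definition 1.** Given the agents, the meta-game is *manipulation-free* if, for all $i$ and $p_i$,
$$\limsup_{T\to\infty}\big(U_i^T(p_i,u_{-i})-U_i^T(u)\big)\le0 .$$
A game is *inherently manipulable* if no regret-minimizing agents make it manipulation-free.

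When the utilities converge, the first notion is that of [14] for the limit meta-game.

A distribution $\mu$ on $A$ is a *coarse correlated equilibrium* (CCE) of $p$ if $p_j(b,\mu_{-j})\le p_j(\mu)$ for all $j$ and $b\in A_j$. For $x\in\Delta(A_i)$, let $G_x$ be the game among the players $j\ne i$ with utilities $u_j(x,\cdot)$.

**Definition 2.** The *guarantees* of a declaration $p_i$ and of a commitment $x$ are
$$g_i(p_i)=\min_{\mu\in \mathrm{CCE}(p_i,u_{-i})}u_i(\mu),\qquad c_i(x)=\min_{\gamma\in \mathrm{CCE}(G_x)}u_i(x,\gamma).$$
The *Stackelberg value* of user $i$ is $S_i=\sup_x c_i(x)$.

Appendix A shows that $g_i(p_i)$ is exactly the worst long-run utility of declaring $p_i$, over all regret-minimizing agents. The quantity $S_i$ is the pessimistic Hannan Stackelberg value of [7]. With two players it is the usual mixed Stackelberg value, with ties broken against the leader. The proofs of our results appear in the appendices.

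## 3 General Finite Games

We start with a game that has a dominant strategy but to which Theorem 1 of [14] does not apply.

| True game | Left | Right |
|---|---|---|
| Top | $0,\,0$ | $1,\,1$ |
| Bottom | $2,\,1$ | $5,\,0$ |

| Declared game | Left | Right |
|---|---|---|
| Top | $\lambda,\,0$ | $1,\,1$ |
| Bottom | $2-\lambda,\,1$ | $5,\,0$ |

Bottom is dominant, and truthful play gives the row user $2$. Declaring Top dominant gives him only $1$.

Suppose instead that he adds to each of his payoffs $\lambda$ times the amount that the column player would have gained by playing Right. For $\lambda>1$, the only CCE of the declared game is its mixed Nash equilibrium, in which Top has probability $1/2$ and Left has probability $2/(\lambda+1)$. His true utility is $3-4/(\lambda+1)$, which tends to $S_1=3$.

In effect, the user rewards his agent for making the opponent regret not playing Right. The opponent's agent keeps this regret from accumulating, so the user's agent can meet its own regret benchmark only by collecting true utility.

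The same idea works in every game. For $j\ne i$, $b\in A_j$, and weights $\lambda_{j,b}\ge0$, define
$$r_{j,b}(a)=u_j(b,a_{-j})-u_j(a),\qquad L_\lambda=u_i+\sum_{j\ne i}\sum_{b\in A_j}\lambda_{j,b}\,r_{j,b}.$$

**Theorem 1.** *In every finite game and for every user $i$,*
$$\sup_{p_i}g_i(p_i)=S_i .$$
*More precisely:*

1. *For every commitment $x$ there is $\lambda\ge0$ with $g_i(L_\lambda)\ge c_i(x)$. If user $i$ declares $L_\lambda$ and the others are truthful, then on every path of play*
$$\frac1T\sum_{t\le T}u_i(a^t)\ \ge\ c_i(x)-\frac1T\Big(R_i^T+\sum_{j\neq i,\,b}\lambda_{j,b}R_j^T\Big).$$
2. *For every declaration $p_i$ there is a commitment $x$ with $c_i(x)\ge g_i(p_i)$.*

The declared game need not have a unique CCE. This freedom matters, since a unique CCE never mixes over more than two actions of any player [21, Proposition 4.2].

We can now determine when truthful reporting is stable. Let $W_i$ be the maximum of $u_i(\nu)$ over the distributions $\nu$ that satisfy $r_{j,b}(\nu)\le0$ for all $j\ne i$ and $b\in A_j$.

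**Theorem 2.** *Consider any finite game.*

1. *Some regret-minimizing agents make it manipulation-free if and only if there is $\mu\in\mathrm{CCE}(u)$ with $u_i(\mu)\ge S_i$ for all $i$. If there is no such $\mu$, then there are $\epsilon>0$ and declarations $p_1,\dots,p_n$ such that, for any regret-minimizing agents and all sufficiently large $T$, some user $i$ gains at least $\epsilon$ by switching to $p_i$.*
2. *All regret-minimizing agents make it manipulation-free if and only if $u_i(\mu)=W_i$ for all $i$ and all $\mu\in\mathrm{CCE}(u)$.*

In the setting of [14], this turns the sufficient condition into an exact one.

**Corollary 1.** *Suppose that in a two-player game player 1 has a strictly dominant action to which player 2 has a unique best reply, and let $a^*$ be the resulting profile. The game is inherently manipulable if and only if $S_1>u_1(a^*)$.*

The identity in Theorem 1 also holds beyond external regret and finite games.

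**Proposition 1.** *The identity $\sup g_i=S_i$ remains true (a) if correlated equilibria replace CCEs throughout Definition 2, and (b) with CCEs, if the action sets are compact metric spaces and the utilities and declarations are continuous.*

## 4 Two-Player Games

Theorem 2 compares the Stackelberg values with all CCEs. The following game shows that comparing them with Nash equilibria would not suffice. Its first three rows are a rescaled example of Moulin and Vial [19], and its fourth row is the $(3/5,2/5)$ mixture of rows 1 and 3.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | $15,15$ | $5,5$ | $20,5$ |
| **2** | $5,20$ | $25,10$ | $0,0$ |
| **3** | $5,5$ | $0,0$ | $10,25$ |
| **4** | $11,11$ | $3,3$ | $16,13$ |

The game is dominance solvable with utilities $(15,15)$, and committing to row 4 yields $16$. However, $S_1,S_2\le50/3$, while the uniform distribution on the cells $(2,2)$ and $(3,3)$ is a CCE that gives each player $17.5$ (see Appendix C). Some agents therefore make the game manipulation-free.

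This example also shows that dominance-solvable games may have several CCEs, contrary to Lemma 1 of [14]. The extension to all dominance-solvable games, remarked on after Theorem 1 there, thus needs a further assumption on the agents. The dominant-strategy case is unaffected.

For a standard class of agents, the bound $S_i$ is tight for every agent in the class. An agent has *no swap regret* if it has vanishing average regret against every rule that replaces each of its actions by some fixed action. Call a game *nondegenerate* if every action that is a best reply to some mixed action is the unique best reply to some mixed action.

**Theorem 3.** *In two-player games with rational utilities, inherent manipulability can be decided in polynomial time. Moreover, in every nondegenerate two-player game:*

1. *There is a column $j^*$ such that the declarations $p^\lambda(a)=u_1(a)+\lambda\big(u_2(a_1,j^*)-u_2(a)\big)$ satisfy $g_1(p^\lambda)\ge S_1-O(1/\lambda)$.*
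2. *For any pair of no-swap-regret agents, the meta-game is manipulation-free if and only if $U_i^T(u)\to S_i$ for both users.*

We next measure how common manipulable games are.

**Theorem 4.** *Draw all utilities of an $m\times m$ game independently and uniformly from $[0,1]$. The probability that some regret-minimizing agents make the game manipulation-free is $\Theta(\log m/m)$.*

*By contrast, with probability at least $1/128$ the game has a strict pure Nash equilibrium on which neither player can improve by a pure commitment.*

Thus, declaring a dominant action fails to upset some equilibrium outcome in a constant fraction of games. With the declarations of Theorem 1, this fraction vanishes.

## 5 Three-Player Games

Suppose that players 2 and 3 are engaged in a zero-sum contest from which player 2 may abstain. Player 1 influences the terms of the contest and is paid whenever player 2 takes part. By Theorem 1, he can guarantee participation through a misreport exactly when some mixture of his actions lets some mixture of player 2 beat every action of player 3. This is a system of bilinear inequalities.

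Such systems lead to the class $\exists\mathbb R\supseteq\mathrm{NP}$, which consists of the problems reducible to solving polynomial equations and inequalities over the reals.

**Theorem 5.**

1. *Deciding whether a three-player game with rational utilities is inherently manipulable is $\exists\mathbb R$-complete. For every fixed rational $\delta\in(0,1/2]$, hardness holds for dominance-solvable games in which user 1 has a strictly dominant action, his truthful utility is $\delta$, and either $S_1=\delta$ or $S_1\ge1$.*
2. *There are such games with $S_1\ge1$, with $O(d)$ actions per player and utilities in a fixed finite set, in which every rational declaration with $g_1(p_1)>\delta$ has binary length $2^{\Omega(d)}$.*

## 6 Further Related Work

Giving a delegate a distorted objective is a classical commitment device [9, 24]. The closest work to ours is [14], which introduced the model. Besides the theorem discussed above, it analyzes Cournot and $2\times2$ opposing-interests games with restricted parameters, and one of its $2\times2$ examples already exceeds the pure commitment value. Kolumbus, Halpern, and Tardos [13] let the agents make payments to one another, whereas our manipulations use no transfers. Birmpas et al. [1] study a follower who misreports to a Stackelberg leader.

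A player who chooses his actions *directly* can secure the Stackelberg value against one no-regret learner [8], and its pessimistic version against several [7]. Against a single no-swap-regret learner he can get no more [8], and we use that argument in Theorem 3. Brown et al. [2] compare these values with the outcomes of mutual learning, and Collina et al. [4] construct groups of learners that are jointly non-manipulable. Our user has no direct control over play. He selects only a utility function, which is then given to an arbitrary regret-minimizing algorithm.

Several of our tools are borrowed. Turning dual variables into a mixed action is the device of Hart and Schmeidler [12] and Nau and McCardle [20]. Zhang et al. [25] use a Lagrangian as the payoff of a mediator in order to compute optimal equilibria. The agents of Appendix A combine the schedules of [14, 18] with communication through actions [11]. The linear programs for two-player commitment are from [6, 23].

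Krever et al. [15] analyzed the leader's value in random games using commitments with logarithmic support. We use commitments of the same kind and claim no novelty for the order of that value. Theorem 4 needs second-moment and leave-one-out estimates, which we prove in full. Pessimistic commitment against followers who play a pure Nash equilibrium is known to be NP-hard [5]. The repeated squaring in Theorem 5 follows the idea of [10].

## 7 Conclusion

In terms of guaranteed utility, the freedom to describe one's objective to a regret-minimizing agent is equivalent to the power to commit to a mixed action. A platform that accepts arbitrary objectives and supplies such agents can therefore sustain truthful reporting only if one CCE gives every user his Stackelberg value.

Our analysis concerns unilateral misreports by a user who knows the game. It leaves open the non-truthful equilibria of general meta-games, and the value of manipulation when the reports or the user's knowledge are restricted.

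## A Outcomes of Regret-Minimizing Agents

**Lemma 1.** *For regret-minimizing agents, every limit point of $\mu^T(p)$ lies in $\mathrm{CCE}(p)$.*

*Proof.* For all $j$ and $b$ we have $p_j(b,\mu^T_{-j})-p_j(\mu^T)\le\mathbb E[R^T_j]/T\le o(1)$. ∎

Conversely, agents can be made to select any CCE, even though each knows only its own declaration.

**Lemma 2.** *Let $f$ assign a distribution $f(p)\in\mathrm{CCE}(p)$ to every profile $p$, and let $F\subset\mathbb R^A$ be finite. There are regret-minimizing agents and maps $[\cdot]_T:\mathbb R^A\to\mathbb R^A$ that fix each element of $F$, such that for every $p$,*
$$\mu^T(p)-f([p_1]_T,\dots,[p_n]_T)\to0 .$$

*Proof.* Let $D_T$ consist of $F$ and all functions with values in $\{k/T:k\in\mathbb Z,\ |k|\le T^2\}$. Let $[p_j]_T$ be a point of $D_T$ nearest to $p_j$ in the maximum norm. For fixed $p_j$ and large $T$, the distance between them is at most $1/T$. The agents act in three phases.

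*Announcement.* In the first $\lceil\log_2|D_T|\rceil=O(\log T)$ rounds, agent $j$ spells out $[p_j]_T$ in binary using two of its actions. Invalid messages are read as the zero function. All agents decode the same profile $q$ and set $\nu=f(q)$.

*Schedule.* Let $N_t(a)$ count the occurrences of $a$ in the first $t$ steps of this phase. Step $t$ prescribes a profile that maximizes $t\nu(a)-N_{t-1}(a)$, with a fixed tie-breaking rule. These numbers sum to $1$, so the maximum is positive. By induction, $N_t(a)<t\nu(a)+1$ for all $a$. Since $\sum_aN_t(a)=t$, it follows that $|N_t(a)-t\nu(a)|\le|A|$.

*Fallback.* After any departure from the schedule, each agent runs multiplicative weights on its own declaration in the remaining rounds.

If everyone follows these rules, the fallback is never reached and the stated convergence holds.

To bound the regret, fix agent $j$ and its declaration, and let the others behave arbitrarily. Since $q_j=[p_j]_T$ and $\nu\in\mathrm{CCE}(q)$, we have $p_j(b,\nu_{-j})-p_j(\nu)\le2/T$ for all $b$. The regret on any prefix of the schedule is therefore $O(1)$. The announcement and the round of departure contribute $O(\log T)$. Multiplicative weights contributes $O(\sqrt{T\log T})$ with probability at least $1-T^{-2}$ [3, Chapter 4]. The regret is thus sublinear both in expectation and almost surely. ∎

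By Lemma 1, $\liminf_TU_i^T(p_i,u_{-i})\ge g_i(p_i)$ for all regret-minimizing agents. By Lemma 2 with $F=\{p_i,u_1,\dots,u_n\}$, some agents attain equality.

## B General Finite Games

We use linear programming duality in the following form. For functions $\phi,h_1,\dots,h_k$ on a finite set $Z$, whenever the left side is feasible,
$$\min\{\phi(\gamma):\gamma\in\Delta(Z),\ h_l(\gamma)\le0\ \ \forall l\}=\max_{\lambda\ge0}\min_{z\in Z}\Big(\phi(z)+\sum_l\lambda_lh_l(z)\Big).\tag{1}$$
Our programs are feasible because Nash equilibria exist.

**Proof (Theorem 1).** A distribution $\gamma$ is a CCE of $G_x$ exactly when $r_{j,b}(x,\gamma)\le0$ for all $j\ne i$ and $b$. By (1),
$$c_i(x)=\max_{\lambda\ge0}\min_{a_{-i}}L_\lambda(x,a_{-i}).\tag{2}$$

*Part 1.* For any $\lambda\ge0$, any $x$, and any $\mu\in\mathrm{CCE}(L_\lambda,u_{-i})$,
$$u_i(\mu)\ \ge\ L_\lambda(\mu)\ \ge\ L_\lambda(x,\mu_{-i})\ \ge\ \min_{a_{-i}}L_\lambda(x,a_{-i}).\tag{3}$$
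The first inequality uses the constraints $r_{j,b}(\mu)\le0$ of the other agents. The second averages the constraints of agent $i$ over $b\sim x$. Choosing $\lambda$ optimal in (2) gives $g_i(L_\lambda)\ge c_i(x)$.

If $\mu$ is instead the empirical distribution of a path of play, the first inequality holds up to $\sum_{j,b}\lambda_{j,b}R_j^T/T$ and the second up to $R_i^T/T$. This gives the finite-horizon bound.

*Part 2.* Apply (1) to the program defining $g_i(p_i)$. We obtain $\lambda\ge0$ and $\kappa\in\mathbb R_{\ge0}^{A_i}$ such that, for every $a\in A$,
$$L_\lambda(a)+\sum_{b\in A_i}\kappa_b\big(p_i(b,a_{-i})-p_i(a)\big)\ \ge\ g_i(p_i).\tag{4}$$
Let $x=\kappa/\sum_b\kappa_b$, or any pure action if $\kappa=0$. Fix $a_{-i}$ and average (4) over $a_i\sim x$. The sum over $b$ averages to zero, leaving $L_\lambda(x,a_{-i})\ge g_i(p_i)$. By (2), $c_i(x)\ge g_i(p_i)$. ∎

**Proof (Theorem 2).** *Part 1.* Suppose that no CCE gives every user at least $S_i$. By compactness,
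$$3\epsilon:=\min_{\mu\in\mathrm{CCE}(u)}\max_i\big(S_i-u_i(\mu)\big)>0 .$$
By Theorem 1, choose for each $i$ a declaration with $g_i(p_i)>S_i-\epsilon$. Fix any regret-minimizing agents. By Lemma 1, for all large $T$ we have $U_i^T(p_i,u_{-i})\ge S_i-\epsilon$ for every $i$, and $U_i^T(u)\le S_i-2\epsilon$ for at least one $i$. That user gains at least $\epsilon$. Some user does so for infinitely many $T$, so the meta-game is not manipulation-free.

Conversely, let $\mu$ be a CCE with $u_i(\mu)\ge S_i$ for all $i$. Put $f(u)=\mu$. For $q_i\ne u_i$, let $f(q_i,u_{-i})$ be a CCE of that profile minimizing $u_i$. Choose arbitrary CCEs elsewhere. By Theorem 1,
$$u_i(f(q_i,u_{-i}))=g_i(q_i)\le S_i\le u_i(\mu)\qquad\text{for all }q_i\ne u_i .$$
Take the agents of Lemma 2 with $F=\{u_1,\dots,u_n\}$. They give $U_i^T(u)\to u_i(\mu)$, and $\limsup_TU_i^T(p_i,u_{-i})\le u_i(\mu)$ for every $p_i$.

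*Part 2.* By Lemma 1, every declaration satisfies $\limsup_TU_i^T(p_i,u_{-i})\le W_i$. If every CCE of $u$ gives each user $W_i$, then $U_i^T(u)\to W_i$, and the meta-game is manipulation-free.

Otherwise $u_i(\mu)<W_i$ for some $i$ and some $\mu\in\mathrm{CCE}(u)$. In particular, $u_i$ is not the zero function. A distribution $\nu$ attaining $W_i$ is a CCE of $(0,u_{-i})$. Apply Lemma 2 with $f(u)=\mu$, $f(0,u_{-i})=\nu$, and $F=\{0,u_1,\dots,u_n\}$. For these agents, declaring the zero function is profitable. ∎

**Proof (Corollary 1).** A strictly dominant action has probability one in every CCE, since otherwise deviating to it would be profitable. The unique best reply then also has probability one, so $a^*$ is the only CCE. Player 1 answers every commitment of player 2 with his dominant action, so $S_2\le u_2(a^*)$. Now apply Theorem 2. ∎

**Proof (Proposition 1).** (a) Replace the functions $r_{j,b}$ by $\mathbf 1[a_j=b']\,r_{j,b}(a)$ for $b,b'\in A_j$. Equations (2) and (3) still hold, because every correlated equilibrium is a CCE. In (4), the multiplier $\kappa_b$ becomes $\kappa(a_i,b)$. Let $x$ be a stationary distribution of the Markov chain with transition rates $\kappa$, so that
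$$\sum_{b'}x_{b'}\kappa(b',b)=x_b\sum_{b'}\kappa(b,b')\qquad\text{for all }b.$$
The sum in (4) again averages to zero.

(b) Nash equilibria exist by Glicksberg's theorem. For compact metric $Z$, the set $\Delta(Z)$ is convex and weak$^*$ compact. The minimax theorem therefore gives (1) for continuous $\phi$ and any family of continuous constraints, with a supremum over finitely supported $\lambda$ in place of the maximum. Each $L_\lambda$ is continuous. Both parts of the proof of Theorem 1 then hold with an arbitrarily small additive error. ∎

## C Two-Player Games

Write $\mathrm{BR}(x)$ for the set of best replies to $x$, so that $c_1(x)=\min_{j\in\mathrm{BR}(x)}u_1(x,j)$.

**The example of Section 4.** Row 1 strictly dominates rows 3 and 4, and column 1 strictly dominates column 2. After these are removed, row 2 and column 3 are strictly dominated. Under the uniform distribution on $(2,2)$ and $(3,3)$, every fixed deviation earns at most $12.5$, so this distribution is a CCE.

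To bound $S_1$, it suffices to consider mixtures $x$ of the first three rows. Column 2 is never a best reply, and column 1 gives the row player at most $15$. If column 3 is a best reply, then $x_1\le2x_3$, so $x_1\le2/3$ and $20x_1+10x_3\le50/3$.

To bound $S_2$, note that only rows 1 and 2 can be best replies to a mixture $y$. Row 1 gives the column player at most $15$. Row 2 requires $y_1\le2y_2$, and gives $20y_1+10y_2\le50/3$.

**Proof (Theorem 3).** Partition the columns into classes with identical vectors $u_2(\cdot,j)$. Call a class $E$ *inducible* if $\mathrm{BR}(z)=E$ for some $z$. As in [23],
$$S_1=\max_{E\text{ inducible}}\ \max_{x:\,E\subseteq\mathrm{BR}(x)}\ \min_{j\in E}u_1(x,j).$$
For "$\ge$", mix $x$ with an arbitrarily small amount of $z$. For "$\le$", note that ties between different classes occur on a nowhere dense set. Every $x$ is therefore a limit of points whose best replies form a single class contained in $\mathrm{BR}(x)$.

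Both inducibility and the inner maximum are linear programs. Once $S_1$ and $S_2$ are known, so is the condition in Theorem 2(1).

Now let the game be nondegenerate, and rescale both utilities by a common affine map into $[0,1]$. Let $(x^*,j^*)$ attain $V=\max\{u_1(x,j):j\in\mathrm{BR}(x)\}$. Clearly $S_1\le V$.

Choose $z$ against which $j^*$ beats every other column by at least some $\sigma>0$. For $\lambda\ge1/\sigma$, put $\theta=1/(\lambda\sigma)$ and $x=(1-\theta)x^*+\theta z$. Then
$$p^\lambda(x,j^*)\ge V-\theta,\qquad p^\lambda(x,k)\ge\lambda\theta\sigma=1\quad(k\ne j^*).$$
By (3), $g_1(p^\lambda)\ge V-\theta$. With Theorem 1, this gives $S_1=V$ and proves part 1.

For part 2, let $\mu$ be a limit point of $\mu^T(p_1,u_2)$. Since the column agent has no swap regret, every column of positive probability is a best reply to the conditional distribution of the row. Hence $u_1(\mu)\le V=S_1$, and the same holds with the roles exchanged. If $U_i^T(u)\to S_i$ for both users, no deviation is profitable. Otherwise $\liminf_TU_i^T(u)<S_i$ for some $i$, and part 1 supplies a profitable deviation. ∎

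For Theorem 4, write $\alpha=1-u_1$ and $\beta=1-u_2$ for the loss matrices, and assume that $m$ is large. The next two lemmas give the estimates for the upper and lower bounds, respectively.

**Lemma 3.** *Let $\ell=1-\sup\{c_1(x):x_1=0\}$. Then $\mathbb E[\ell^2]=O(\log m/m^3)$.*

*Proof.* Put $\eta=3072\ln m/(m-1)$ and
$$H_j=\{i\ne1:\alpha_{ij}\le\eta,\ \beta_{ij}\le1/8\}.$$
We have $\mathbb E|H_j|=384\ln m$. By Chernoff's bound, $|H_j|\ge192\ln m$ except with probability $m^{-48}$.

Let $w_j$ be uniform on $H_j$. Conditionally on such a column $j$, Hoeffding's inequality gives $\beta(w_j,k)\ge3/8$ for a given $k\ne j$, except with probability $m^{-6}$. All of these events hold together except with probability $m^{-3}$.

Suppose that they hold. For $i\ne1$ and any $j$, let
$$x=\frac{e_i+5\beta_{ij}w_j}{1+5\beta_{ij}}.$$
For every $k\ne j$, almost surely,
$$(1+5\beta_{ij})\big(\beta(x,k)-\beta(x,j)\big)\ge-\beta_{ij}+\tfrac54\beta_{ij}>0 .$$
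Thus $j$ is the unique best reply to $x$, and
$$\ell\le Z:=\min_{i\ne1,\,j}(\alpha_{ij}+5\eta\beta_{ij}).$$

The variable $Z$ is the minimum of $N=m(m-1)$ independent variables. For $v\le5\eta$, each is at most $v$ with probability $v^2/(10\eta)$. Integrating the tail of $Z^2$ and using $\ell\le 1$,
$$\mathbb E[\ell^2]\le m^{-3}+\frac{10\eta}{N}+e^{-5N\eta/2}=O(\log m/m^3).\qquad∎$$

**Lemma 4.** *Let $h=\lfloor(\log_2m)/24\rfloor$ and $\tau=\sqrt{(h-1)/(32m^3)}$. With probability at least $7/8-o(1)$, the following holds: whenever $j\ne1$ and $x$ satisfy $\beta(x,j)\le\beta(x,k)$ for all $k\ne1$, we have $\alpha(x,j)>\tau$. This event does not depend on column 1.*

*Proof.* For $j\neq1$, let $I_j$ be the set of the $h$ rows with the smallest $\alpha_{ij}$, and let $\rho_j$ be the next smallest entry of $\alpha$ in that column. Call $k\notin\{1,j\}$ a *rival* of $j$ if $\beta_{ik}\le\beta_{ij}/2$ for all $i\in I_j$. We exclude three events.

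(i) *Some $j$ has $\min_i\alpha_{ij}\le\tau$ and no rival.* Given $\alpha$ and column $j$ of $\beta$, the probability of no rival is $(1-\pi)^{m-2}$, where $\pi=\prod_{i\in I_j}(\beta_{ij}/2)$. Since $e^{-s}\le s^{-3/4}$ for $s>0$, this is at most $((m-2)\pi)^{-3/4}$. Also $\mathbb E[(\beta_{ij}/2)^{-3/4}]=4\cdot2^{3/4}<8$, and $8^h\le m^{1/8}$. The event therefore has probability at most
$$m^2\tau\cdot8^h(m-2)^{-3/4}=o(1).$$

(ii) *Some $j$ has $\rho_j\le2\tau$.* Three entries of that column are then at most $2\tau$. The probability is at most $m(2m\tau)^3=o(1)$.

(iii) *Some $j$ and $i\in I_j$ have $\alpha_{ij}\le\tau$ and $\rho_j\beta_{ij}\le4\tau$.* Let $\rho_{ij}$ be the $h$-th smallest of the other $m-1$ entries of $\alpha$ in column $j$. It equals $\rho_j$ when $i\in I_j$, and it is independent of $(\alpha_{ij},\beta_{ij})$. Its law is $\mathrm{Beta}(h,m-h)$, so $\mathbb E[1/\rho_{ij}]=(m-1)/(h-1)$. The probability is at most
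$$m^2\cdot\tau\cdot4\tau\,\frac{m-1}{h-1}\le\frac18 .$$

Suppose that none of these events occurs, and take $j$ and $x$ as in the statement. If $\min_i\alpha_{ij}>\tau$, we are done. Otherwise $j$ has a rival $k$. Let $t$ be the weight of $x$ outside $I_j$. Then
$$0\ge\beta(x,j)-\beta(x,k)\ge\tfrac12\sum_{i\in I_j}x_i\beta_{ij}-t .$$
It follows that
$$\alpha(x,j)\ \ge\ \sum_{i\in I_j}x_i\alpha_{ij}+t\rho_j\ \ge\ \sum_{i\in I_j}x_i\Big(\alpha_{ij}+\frac{\rho_j\beta_{ij}}4\Big)+t\,\frac{\rho_j}2 .$$
Because (ii) and (iii) fail, the right side is a convex combination of numbers larger than $\tau$. ∎

**Proof (Theorem 4).** By Theorem 2, we must estimate the probability that some CCE gives both users at least their Stackelberg values.

*Upper bound.* If such a CCE exists, some cell $(i,j)$ satisfies
$$\alpha_{ij}+\beta_{ij}\le(1-S_1)+(1-S_2).$$
The right side is at most $\ell+\ell'$, where $\ell$ is the loss of Lemma 3 for commitments avoiding row $i$, and $\ell'$ is the column player's loss for commitments avoiding column $j$. The pair $(\ell,\ell')$ is independent of the cell $(i,j)$. Since $\Pr(\alpha_{ij}+\beta_{ij}\le v)\le v^2/2$, a union bound gives probability at most
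$$m^2\,\mathbb E[(\ell+\ell')^2]/2\le2m^2\,\mathbb E[\ell^2]=O(\log m/m).$$

*Lower bound.* Let $\mathcal E$ be the event that the conclusion of Lemma 4 holds, that its analogue with the players exchanged holds, and that $\alpha_{i1},\beta_{1k}>\tau$ for all $i,k\ne1$. This event is independent of the cell $(1,1)$, and
$$\Pr(\mathcal E)\ge3/4-o(1)-2m\tau\ge1/2 .$$

Suppose that $\mathcal E$ holds and that $\alpha_{11},\beta_{11}\le\tau$. Then $(1,1)$ is a strict Nash equilibrium. Every row commitment loses at least $\alpha_{11}$ against column 1, and more than $\tau$ against any other best reply. Hence $S_1=u_1(1,1)$, and likewise $S_2=u_2(1,1)$.

The same argument applies to each cell. The resulting events are almost surely disjoint, because $S_1$ identifies the cell. Their union has probability at least $m^2\tau^2/2=\Omega(\log m/m)$.

*Pure commitments.* Put $\tau'=1/(8m)$. Require $\alpha_{i1},\beta_{1k}>\tau'$ for all $i,k\ne1$. Require also that each pure commitment other than action 1, by either player, loses more than $\tau'$ against its best reply. These $4(m-1)$ conditions do not involve the cell $(1,1)$. Each fails with probability $\tau'$, so all hold with probability at least $1/2$.

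If in addition $\alpha_{11},\beta_{11}\le\tau'$, then $(1,1)$ is a strict equilibrium and the unique pure Stackelberg outcome of both players. Summing these disjoint events over the cells gives probability at least $m^2\tau'^2/2=1/128$. ∎

## D Three-Player Games

Let $M^1,\dots,M^K$, with $K\ge2$, be $d\times d$ matrices with entries in $[-1,1]$. Consider the system
$$x^\top M^ky>0\quad(k=1,\dots,K),\qquad x,y\in\Delta(\{1,\dots,d\}).\tag{5}$$

Put $C=2/\delta$, $A_1=A_2=\{0,1,\dots,d\}$, and $A_3=\{1,\dots,K\}$. Define $u_3=-u_2$ and
$$u_1(i,j,k)=\mathbf 1[j\ne0]+\delta\,\mathbf 1[i=0],\qquad
u_2(i,j,k)=\begin{cases}M^k_{ij}&i\ne0,\ j\ne0,\\ 0&i\ne0,\ j=0,\\ \mathbf 1[k\ne1]-C\,\mathbf 1[j\ne0]&i=0.\end{cases}$$

Action $0$ is strictly dominant for player 1. Given this action, $j=0$ and $k=1$ are strictly dominant for players 2 and 3. The game is thus dominance solvable, and its only CCE is $(0,0,1)$, with utilities $(\delta,0,0)$.

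If player 2 or player 3 commits, the other two players still use these actions in every CCE. Hence $S_2=S_3=0$. By Theorem 2, the game is inherently manipulable if and only if $S_1>\delta$.

**Lemma 5.** *If $(x,y)$ solves (5), then $c_1(x)=1$. Conversely, if $c_1(\bar x)>\delta$, then $\bar x=te_0+(1-t)x$, where $t<1/2$ and $(x,y)$ solves (5) for some $y$.*

*Proof.* Suppose that $(x,y)$ solves (5). The zero-sum game $G_x$ then has value $v>0$ for player 2. A CCE $\gamma$ of $G_x$, with marginals $\gamma_2$ and $\gamma_3$, satisfies
$$\min_ku_2(x,\gamma_2,k)\ge u_2(x,\gamma)\ge\max_ju_2(x,j,\gamma_3)\ge v .$$
Let $w$ be the probability of $j\ne0$ under $\gamma_2$. Action $0$ pays zero, so $w>0$, and conditioning $\gamma_2$ on $j\ne0$ guarantees at least $v/w$. Since the value is $v$, we get $w=1$. Hence $c_1(x)=1$.

For the converse, write $\bar x=te_0+(1-t)x$ with $x\in\Delta(\{1,\dots,d\})$. If $t\ge1/2$, then $(1-t)-tC\le0$, so $(j,k)=(0,1)$ is a Nash equilibrium of $G_{\bar x}$. This gives $c_1(\bar x)\le\delta$.

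Suppose then that $t<1/2$ and that no $y$ completes $x$ to a solution of (5). By the minimax theorem, there is $z\in\Delta(A_3)$ with
$$\sum_kz_k\,x^\top M^ke_j\le0\qquad\text{for all }j\ne0 .$$
If $t=0$, then $(e_0,z)$ is a Nash equilibrium of $G_{\bar x}$, and $c_1(\bar x)=0$.

If $t>0$, take any Nash equilibrium of $G_{\bar x}$, and let $w$ be its probability of $j\ne0$. Action $0$ guarantees player 2 a nonnegative utility, so his equilibrium strategy does too. Against $z$ that strategy earns at most $t-tCw$. Thus $w\le1/C$, and
$$c_1(\bar x)\le1/C+\delta t\le\delta .\qquad∎$$

**Proof (Theorem 5).** *Hardness.* We use the following consequence of Mnëv's theorem [17]; see [16] for a proof. It is $\exists\mathbb R$-complete to decide, given signs $\chi_{abc}\in\{-1,1\}$ for $1\le a<b<c\le d$, whether there are points $(x_a,y_a)\in\mathbb R^2$ such that, for all $a<b<c$,
$$\chi_{abc}\big((x_b-x_a)(y_c-y_a)-(x_c-x_a)(y_b-y_a)\big)>0 .$$

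Each left side is a bilinear form in $x$ and $y$ with coefficients in $\{-1,0,1\}$. Its sign is unchanged if we add a constant to all coordinates of $x$ or of $y$, or rescale either vector by a positive factor. We may therefore require $x$ and $y$ to lie in the simplex, which gives a system (5).

By Lemma 5, $S_1\ge1$ if the system is solvable. Otherwise $S_1=c_1(e_0)=\delta$.

*Membership.* By (2) and the compactness argument in the proof of Theorem 2, a game is inherently manipulable if and only if there are commitments $x^i$, weights $\lambda^i\ge0$, and numbers $s_i$ such that:

- $L_{\lambda^i}(x^i,a_{-i})\ge s_i$ for all $i$ and $a_{-i}$, where $L_{\lambda^i}$ is formed for user $i$;
- the linear system "$\mu\in\mathrm{CCE}(u)$ and $u_i(\mu)\ge s_i$ for all $i$" is infeasible.

By Farkas' lemma, the second condition is equivalent to the existence of suitable multipliers. The whole condition is therefore an existential polynomial sentence of polynomial size.

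*Length of declarations.* Take $\delta=1/2$ and the following system, with its coefficients halved so that they lie in $[-1,1]$:
$$x_1y_1>0,\qquad x_2y_1>2x_1y_1,\qquad x_1y_2>2x_1y_1,$$
$$x_{l+1}y_1>x_ly_l,\qquad x_1y_{l+1}>x_ly_l\qquad(2\le l<d).$$
It is solved by $x=y$ proportional to $(1,\xi_2,\dots,\xi_d)$, where $\xi_2=3$ and $\xi_{l+1}=\xi_l^2+1$. Hence $S_1\ge1$.

In any solution, induction shows that $x_l/x_1$ and $y_l/y_1$ both exceed $2^{2^{l-2}}$ for $l\ge2$. Therefore
$$0<x_1<2^{-2^{d-2}}.\tag{6}$$

Let $p_1$ be a rational declaration of binary length $B$ with $g_1(p_1)>\delta$. A rational linear program with a finite optimum has an optimal solution of length polynomial in its own [22, Chapter 10]. The multipliers in (4), and hence a commitment $\bar x$ with $c_1(\bar x)>\delta$, can thus be chosen of length polynomial in $B+d$.

By Lemma 5, conditioning $\bar x$ on the nonzero actions gives a vector $x$ that satisfies (6). This vector also has length polynomial in $B+d$, while (6) forces the denominator of $x_1$ to have at least $2^{d-2}$ bits. Hence $B=2^{\Omega(d)}$. ∎
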